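# When do regularized forward-backward dynamics converge? A characterization in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** The Tikhonov regularized forward-backward dynamical system for a maximally monotone operator $A$ and a Lipschitz continuous operator $B$ is known to converge when $S:=A+B$ is maximally monotone. We determine exactly how far monotonicity can be weakened in $\mathbb R^n$, for feasible sets ranging over the closed convex subsets of a convex set $D\subset\operatorname{int}\operatorname{Dom}A$. Under the usual parameter conditions, the trajectories converge to the solution selected by the regularizer, for all solvable problems of this kind and all strongly monotone Lipschitz regularizers, if and only if $S$ is pseudomonotone on $D$ and has no *eccentric vortex* there. An eccentric vortex is a circle around which the component of $-S$ in its plane drives a periodic motion whose time average is not the centre. The same criterion governs the time discretization with relaxation parameters. The proof rests on a rigidity theorem: in this setting, every bounded trajectory of a pseudomonotone flow approaches a point or a torus, on which the motion is a linear rotation up to a change of time.

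**Keywords** Structured inclusion · Pseudomonotone operator · Dynamical system · Forward-backward method · Iterative regularization

## 1 Introduction

The subject of this paper is the constrained inclusion

$$\text{Find } u^*\in C \text{ such that } 0\in (A+B+N_C)u^*. \tag{SI}$$

Here $H=\mathbb R^n$, the operator $A:H\to2^H$ is maximally monotone, $B:H\to H$ is $L$-Lipschitz continuous, and $N_C$ is the normal cone of a nonempty closed convex set $C\subset\operatorname{int}\operatorname{Dom}A$. We write $S:=A+B$ and $A_C:=A+N_C$, and denote the solution set by $\Omega(C)$. The choice $A=0$ gives the variational inequality for $B$ on $C$.

A $\gamma$-strongly monotone and Lipschitz continuous operator $F:H\to H$ singles out at most one solution through the problem

$$\text{Find } u^\dagger\in\Omega(C)\text{ such that }\langle Fu^\dagger,y-u^\dagger\rangle\ge0\quad\forall y\in\Omega(C). \tag{1}$$

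The regularized forward-backward dynamical system for (1) is

$$z(t)=J_{\lambda(t)A_C}\big(u(t)-\lambda(t)(Bu(t)+\alpha(t)Fu(t))\big),\qquad \dot u(t)=z(t)-u(t), \tag{2}$$

where $J$ denotes the resolvent. Its relaxed discretization is

$$z^k=J_{\lambda_kA_C}\big(u^k-\lambda_k(Bu^k+\alpha_kFu^k)\big),\qquad u^{k+1}=(1-h_k)u^k+h_kz^k. \tag{3}$$

Iterative regularization goes back to Bakushinskii and Polyak [5] and Bruck [12]. For regularized monotone flows, see [10, 13]. Boţ, Grad, Meier and Staudigl [9] proved convergence of (2) for co-coercive $B$ and $F=I$. Anh and Hai [1], whose paper is our starting point, showed in Hilbert spaces that maximal monotonicity of the sum suffices for (2) and (3). Their Remark 3.2 uses $B=-I$ to show that this hypothesis cannot simply be omitted. This leaves the question of which operators the method really solves.

Pseudomonotone operators [15] are the natural candidates. In finite dimensions, exact Tikhonov regularized solutions of pseudomonotone variational inequalities converge [17], and so does the forward-backward-forward method, which evaluates $B$ twice per step [8]. However, $S+\alpha F$ need not be pseudomonotone, so the usual proof, which tracks the regularized solutions, is unavailable.

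We show that, when $C$ ranges over the closed convex subsets of a convex set $D\subset\operatorname{int}\operatorname{Dom}A$, there are exactly two obstructions to convergence under the parameter conditions of [1]. The first is a failure of pseudomonotonicity, which is seen on a segment. The second is an eccentric vortex, which is seen on a two-dimensional disc. No further obstruction appears in any finite dimension (Theorems 3.2 and 3.3). The main tool, Theorem 3.1, describes the limit sets of pseudomonotone flows. It is a finite-dimensional counterpart, for flows that need not be nonexpansive, of the theorem of Dafermos and Slemrod [14] on contraction semigroups.

Section 2 collects definitions and known facts. Section 3 treats the unregularized flow, then the system (2), and then the iteration (3). Section 4 contains examples.

## 2 Preliminaries

Throughout, $D$ is a convex subset of $\operatorname{int}\operatorname{Dom}A$, $C$ is a nonempty closed convex subset of $D$, and $P$ denotes metric projection.

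We use the following facts from [16, Chapter 12]. On $\operatorname{int}\operatorname{Dom}A$, the operator $S$ is locally bounded and has nonempty convex values, and its graph is closed. The operator $A_C$ is maximally monotone. A monotone operator on a Euclidean space is multi-valued only on a null set. Clearly,

$$\langle \xi-\zeta,x-y\rangle\ge-L\|x-y\|^2\qquad(\xi\in Sx,\ \zeta\in Sy). \tag{4}$$

The operator $S$ is *pseudomonotone on $D$* if, for all $x,y\in D$, $\xi\in Sx$ and $\zeta\in Sy$,

$$\langle\xi,y-x\rangle\ge0\ \Rightarrow\ \langle\zeta,y-x\rangle\ge0. \tag{5}$$

Exchanging $x$ and $y$ shows that (5) then also holds with both inequalities strict. Moreover, $S+N_C$ is then pseudomonotone on $C$.

**Lemma 2.1** [11, Chapter III] *For each $x\in C$, the inclusion $\dot x(\tau)\in-(S+N_C)x(\tau)$, $x(0)=x$, has a unique locally absolutely continuous solution $x(\tau)=\varphi_\tau x$, $\tau\ge0$. Moreover, $\|\varphi_\tau x-\varphi_\tau y\|\le e^{L\tau}\|x-y\|$, and $\|\dot x(\tau)\|\le\min\{\|\xi\|:\xi\in Sx(\tau)\}$ almost everywhere.*

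We call $\varphi$ the *flow on $C$*. Its equilibria are the points of $\Omega(C)$. A set $\Lambda$ is *invariant* if $\varphi_\tau\Lambda=\Lambda$ for all $\tau\ge0$. The limit set of a bounded trajectory, as $\tau\to+\infty$ or as $\tau\to-\infty$, is compact and invariant. A continuous function that is monotone along the trajectory is constant on that set.

For a subspace $E$, the inclusion

$$\dot x\in-P_ESx \tag{6}$$

has solutions forward and backward in time through each point of $\operatorname{int}\operatorname{Dom}A$. They can be continued as long as they remain in a compact subset of this open set [3, Chapter 2]. If $C$ lies in a translate of $E$, then $E^\perp\subset N_Cx$ on $C$, so solutions of (6) lying in $C$ are trajectories of the flow on $C$.

**Definition 2.1** Let $\dim E=2$ and $r>0$. A circle $\{c+e:e\in E,\ \|e\|=r\}\subset D$ is a *vortex* of $S$ in $D$ if it is the orbit of a periodic solution of (6). The vortex is *centred* if the average of this solution over a period equals $c$, and *eccentric* otherwise.

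By (4), the periodic solution is unique up to a time shift. If $S$ is single-valued, a vortex is a circle on which $\langle Sx,x-c\rangle=0$ and $P_ESx\ne0$. It is centred exactly when

$$\oint\frac{x-c}{\|P_ESx\|}\,d\ell(x)=0.$$

Let $e\mapsto e^\perp$ denote a quarter turn of a plane, in either direction. If $P_ES(c+e)\subset(0,\infty)e^\perp$ for all $e\in E$ with $\|e\|$ near $r$, then the circle is a vortex. Indeed, a solution of (6) starting on it stays on it, with angular speed bounded away from zero.

We also need the fundamental theorem of projective geometry.

**Lemma 2.2** [2, Chapter II] *Let $E$ be a real vector space of finite dimension at least three. A bijection of the set of its one-dimensional subspaces that preserves linear dependence and independence is induced by an invertible linear map.*

## 3 The regularized dynamics without monotonicity

### 3.1 Limit sets of the unregularized flow

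For a nonempty compact set $\Lambda$, put $d_\Lambda(w):=\min_{x\in\Lambda}\|w-x\|$ and $r_\Lambda(w):=\max_{x\in\Lambda}\|w-x\|$.

**Lemma 3.1** *Let $S$ be pseudomonotone on $D$, and let $\Lambda\subset C$ be nonempty, compact and invariant. Then $d_\Lambda$ and $r_\Lambda$ are nonincreasing along every trajectory of the flow on $C$. Moreover, $\Omega(C)$ is closed and convex.*

*Proof* Let $w\in C$, and let $x\in\Lambda$ be nearest to $w$ or farthest from $w$. We claim that

$$\langle\zeta,w-x\rangle\ge0\qquad\forall\zeta\in(S+N_C)w. \tag{7}$$

Take a piece of trajectory $x(\sigma)$ in $\Lambda$ that starts at $x$ in the first case and ends at $x$ in the second. The derivative of $\frac12\|x(\sigma)-w\|^2$ is $\langle-\dot x(\sigma),w-x(\sigma)\rangle$. In both cases it is nonnegative on sets of positive measure arbitrarily close to that endpoint. At almost all such times, pseudomonotonicity gives $\langle\zeta,w-x(\sigma)\rangle\ge0$, and (7) follows in the limit.

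Along a trajectory $w(\tau)$, the derivative of $\frac12d_\Lambda^2$ or $\frac12r_\Lambda^2$ equals $\langle\dot w,w-x\rangle$ almost everywhere, with $x$ a corresponding extremal point. By (7), it is nonpositive.

Finally, every $y\in\Omega(C)$ satisfies

$$\langle\zeta,w-y\rangle\ge0\qquad\forall w\in C,\ \zeta\in(S+N_C)w. \tag{8}$$

Conversely, if $y\in C$ satisfies (8), then $\|\varphi_\tau y-y\|$ is nonincreasing, so $y$ is an equilibrium. Hence $\Omega(C)$ is an intersection of closed convex sets. □

**Theorem 3.1** *Let $S$ be pseudomonotone on $D$, and let $\Gamma$ be the $\omega$-limit set of a bounded trajectory of the flow on $C$. Then either $\Gamma$ is a single point of $\Omega(C)$, or $\operatorname{aff}\Gamma=c+E$, where $c\in\Omega(C)$ and the subspace $E$ carries an invertible skew-symmetric map $Q$ with the following properties.*

*(i) For every $x\in\Gamma$, the set $\Gamma$ is the closure of $\{c+e^{\sigma Q}(x-c):\sigma\in\mathbb R\}$, and hence is a torus.*

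*(ii) The trajectories in $\Gamma$ solve (6) and satisfy $\dot x=-\rho(\tau)Q(x-c)$, with $\rho$ between two positive constants.*

*(iii) There is a connected set $W\subset\operatorname{conv}\Gamma\setminus\{c\}$, open in $c+E$, on which $P_ESw\subset(0,\infty)Q(w-c)$. It contains a punctured neighbourhood of $c$ in $c+E$ and all points $c+\theta(x-c)$ with $x\in\Gamma$, $0<\theta<1$.*

*Proof* The $\omega$-limit set $\Lambda$ of a point of $\Gamma$ is contained in $\Gamma$. Along the given trajectory, $d_\Lambda$ is nonincreasing with lower limit zero, so $\Gamma\subset\Lambda$. Thus $\Gamma$ is the $\omega$-limit set of each of its points.

The strongly convex function $r_\Gamma^2$ has a unique minimizer $c$. It lies in $C_0:=\operatorname{conv}\Gamma$, because projection onto $C_0$ does not increase $r_\Gamma$. By Lemma 3.1, $c$ is an equilibrium. Translate it to the origin. The norm then has a constant value $R$ on $\Gamma$, and we may assume $R>0$.

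Put $E:=\operatorname{aff}\Gamma$, $S_E:=P_ES$ and $m(w):=\max_{x\in\Gamma}\langle x,w\rangle$. From now on we use the flow on $C_0$. Since $N_C\subset N_{C_0}$ on $C_0$, it has the same trajectories in $\Gamma\cup\{0\}$. We have

$$d_\Gamma^2(w)=R^2+\|w\|^2-2m(w),\qquad r_\Gamma^2(w)=R^2+\|w\|^2+2m(-w).$$

By Lemma 3.1, the three functions

$$\|w\|,\qquad \tfrac12\|w\|^2-m(w),\qquad \tfrac12\|w\|^2+m(-w) \tag{9}$$

are therefore nonincreasing along trajectories.

*Step 1: the origin is interior to $C_0$ in $E$.* Suppose not. Then the closed convex cone $G$ generated by $\Gamma$ spans $E$ but differs from $E$, so it is not a subspace. Let $G^*:=\{p\in E:\langle p,x\rangle\ge0\ \forall x\in G\}$.

There is a unit vector $e\in G\cap G^*$. Otherwise, taking dual cones gives $G+G^*=E$. For $x\in G$ we could then write $-x=x'+p$ with $x'\in G$ and $p\in G^*$. This gives $\|p\|^2=-\langle p,x+x'\rangle\le0$, so $-x\in G$, and $G$ would be a subspace.

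Note that $m(e)>0\ge m(-e)$. Choose $w_k\in C_0\setminus\{0\}$ with $r_k:=\|w_k\|\to0$ and $w_k/r_k\to e$. Let $\Lambda_k$ be the $\omega$-limit set of $w_k$. By (9), uniformly for $y\in\Lambda_k$,

$$m(y)\ge m(w_k)-\tfrac12r_k^2=r_k(m(e)+o(1)),\qquad m(-y)\le m(-w_k)+\tfrac12r_k^2\le o(r_k).$$

The norm is constant on $\Lambda_k$, and $d_{\Lambda_k}$ is constant on $\Gamma$. Hence $\max_{y\in\Lambda_k}\langle x,y\rangle$ does not depend on $x\in\Gamma$, and so it equals $\max_{\Lambda_k}m$.

Write $0=\sum_ip_ix_i$ as a convex combination of points of $\Gamma$ with $p_1>0$. Let $y_k$ maximize $\langle x_1,\cdot\rangle$ on $\Lambda_k$. Then

$$0=\sum_ip_i\langle x_i,y_k\rangle\ge p_1r_km(e)-o(r_k),$$

a contradiction.

*Step 2: near the origin, $S_E$ is tangent to spheres.* Choose $\delta>0$ so that the closed ball of radius $\delta$ in $E$ lies in the interior of $C_0$. On this ball,

$$\tfrac\delta2\|w\|\le m(w)-\tfrac12\|w\|^2\le R\|w\|.$$

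Put $\varepsilon:=\delta^2/(8R)$, take $w_0\in E$ with $\|w_0\|\le2\varepsilon$, and solve (6) backward from $w_0$. While the solution stays in the ball, (9) gives $\frac\delta2\|w(\tau)\|\le R\|w_0\|$, so $\|w(\tau)\|\le\delta/2$. It therefore exists for all $\tau\le0$.

Let $\Lambda$ be its limit set as $\tau\to-\infty$. The function $d_\Lambda(w(\tau))$ is nonincreasing and tends to zero at $-\infty$, so it vanishes identically. Since the norm is constant on $\Lambda$, we get $\langle\dot w,w\rangle=0$ almost everywhere. Letting $\tau\uparrow0$, we find $\xi\in S_Ew_0$ with $\langle\xi,w_0\rangle=0$.

Now (5) gives $\langle\zeta,w_0\rangle\le0$ for every $\zeta\in S_E(w_0/2)$, and (8) gives the reverse inequality. Thus

$$\langle\zeta,w\rangle=0\quad\text{for all }\zeta\in S_Ew,\quad w\in U:=\{w\in E:0<\|w\|\le\varepsilon\}. \tag{10}$$

*Step 3: construction of $Q$.* Let $x,y\in U$, $\xi\in S_Ex$ and $\zeta\in S_Ey$. By (10) and the strict form of (5), $\langle\xi,y\rangle>0$ implies $\langle\zeta,x\rangle<0$.

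Fix a two-dimensional subspace $\Pi\subset E$. For $x\in\Pi\cap U$, the vector $P_\Pi\xi$ is a multiple of $x^\perp$. Suppose that the factor is positive for one pair $(x,\xi)$. The preceding implication makes it positive for every pair $(y,\zeta)$ with $y\in\Pi\cap U$ and $\langle x^\perp,y\rangle>0$. Three applications cover all of $\Pi\cap U$. The same holds for negative factors, so the factor has a single sign, possibly zero, on $\Pi\cap U$. Consequently,

$$\operatorname{sign}\langle\xi,y\rangle=-\operatorname{sign}\langle\zeta,x\rangle\qquad(x,y\in U,\ \xi\in S_Ex,\ \zeta\in S_Ey). \tag{11}$$

Also $0\notin S_Ex$ for $x\in U$. Otherwise $x$ would be an equilibrium, hence equidistant from all points of $\Gamma$, and $\langle x,\cdot\rangle$ would be constant on $\operatorname{aff}\Gamma=E$. In view of (10), it follows that $\dim E\ge2$.

For each $x\in E\setminus\{0\}$, choose $\xi(x)\in S_E(\varepsilon x/\|x\|)$. By (11), $\xi(x)\perp y$ if and only if $\xi(y)\perp x$. This has three consequences.

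- If $x\in\operatorname{span}\{x_i\}$, every vector orthogonal to all $\xi(x_i)$ is orthogonal to $\xi(x)$. Hence $\xi(x)\in\operatorname{span}\{\xi(x_i)\}$.
- The vectors $\xi(x)$ span $E$, since a vector $y\neq0$ orthogonal to all of them would have $\xi(y)=0$. Hence $\xi$ maps bases to bases.
- Given a hyperplane with basis $\{y_i\}$, choose $x\ne0$ orthogonal to all $\xi(y_i)$. Then $\xi(x)$ is normal to the hyperplane. Hence every line through the origin contains some $\xi(x)$.

If $\dim E\ge3$, Lemma 2.2 gives an invertible linear map $Q$ with $\xi(x)=g(x)Qx$ and $g(x)\ne0$. If $\dim E=2$, the same holds with $Q$ a quarter turn. By (10), $Q$ is skew-symmetric. By (11), $g(x)g(y)>0$ whenever $\langle Qx,y\rangle\ne0$. Any two nonzero vectors admit a common such $y$, so after replacing $Q$ by $-Q$ if necessary, $g>0$.

It follows that

$$w\in C_0\setminus\{0\},\quad\zeta\in S_Ew,\quad\langle\zeta,w\rangle=0\quad\Longrightarrow\quad\zeta\in(0,\infty)Qw. \tag{12}$$

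Indeed, let $y\in E$ satisfy $\|y\|=\varepsilon$ and $\langle Qw,y\rangle<0$. Then $\langle\xi(y),w-y\rangle>0$, so $\langle\zeta,y\rangle<0$ by the strict form of (5). Thus $\langle\zeta,\cdot\rangle$ is negative wherever $\langle Qw,\cdot\rangle$ is, which proves (12).

*Step 4: the motion on $\Gamma$.* Along a trajectory in $\Gamma$, write $-\dot x=\xi+\nu$ with $\xi\in S_Ex$ and $\nu\in N_{C_0}x\cap E$. We have $\langle\xi,x\rangle\ge0$ by (8), and $\langle\nu,x\rangle\ge\delta\|\nu\|$. These two inner products sum to zero. Hence $\nu=0$, and $\xi\in(0,\infty)Qx$ by (12).

The pairs $(x,\xi)$ with $x\in\Gamma$, $\xi\in S_Ex$ and $\langle\xi,x\rangle=0$ form a compact set, which gives the bounds in (ii). The forward orbit of $x$ is thus $\{e^{-\sigma Q}x:\sigma\ge0\}$, and it is dense in $\Gamma$. A closed semigroup of orthogonal maps is a group, so (i) follows.

*Step 5: proof of (iii).* Fix $x\in\Gamma$ and $\theta\in(0,1)$. The point $\theta x$ is interior to $C_0$ in $E$. For $w\in E$ near $\theta x$, let $x'$ be a nearest point of $\Gamma$. Then $\langle Qx',w\rangle=0$ by (i), and $x'\to x$ as $w\to\theta x$. Put

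$$y:=\frac{w-\theta x'}{1-\theta}+\frac{\varepsilon}{2R}\,w.$$

For $w$ close enough to $\theta x$, we have $y\in U$ and $\langle Qy,w-y\rangle=0$.

Let $\zeta\in S_Ew$. By (10) and (12), the elements of $S_Ey$ are multiples of $Qy$, so (5) gives $\langle\zeta,w-y\rangle\ge0$. By (7), $\langle\zeta,w-x'\rangle\ge0$. Since

$$\theta(w-x')+(1-\theta)(w-y)=-(1-\theta)\frac{\varepsilon}{2R}\,w,$$

we obtain $\langle\zeta,w\rangle\le0$. Equality holds by (8), and (12) applies. We take for $W$ the union of the interior of $U$ and of small balls around the points $\theta x$. □

**Remark 3.1** The form found in Step 3 agrees with the classification by Bianchi, Hadjisavvas and Schaible [7] of the maps $T$ on $\mathbb R^n$ for which both $T$ and $-T$ are pseudomonotone. Here only $S$ is assumed pseudomonotone, and a single nontrivial limit set forces the two-sided property near its centre.

In dimension greater than two, centred vortices also determine the speed.

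**Lemma 3.2** *Let $Q$ be an invertible skew-symmetric map on a subspace $E$ with $\dim E\ge4$. Let $W\subset D\cap E\setminus\{0\}$ be connected and open in $E$, with $P_ESw\subset(0,\infty)Qw$ on $W$. If $S$ has no eccentric vortex in $D$, there is $\rho_0>0$ such that $\rho_0Qw\in P_ESw$ for all $w\in\overline W\cap D$.*

*Proof* For almost every $w\in W$ we have $P_ESw=\{Qw/\psi(w)\}$. The positive function $\psi$ is measurable and locally bounded, since the graph of $P_ES$ over a compact subset of $W$ is compact.

Near a given point of $W$, let $X(w)$ be a smooth unit vector field in $E$, orthogonal to $Qw$ and not parallel to $w$. Let $Y(w)$ be the normalized projection of $QX(w)$ onto $(Qw)^\perp$. Then $X,Y$ are orthonormal and $k:=\langle QX,Y\rangle>0$. On $\Pi:=\operatorname{span}\{X(w),Y(w)\}$ we have $P_\Pi Q(w+e)=ke^\perp$.

Small circles about $w$ in $w+\Pi$ are therefore vortices, traversed with angular speed $k/\psi$. Since they are centred, for each small $r$ and almost every $w$,

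$$\int_0^{2\pi}\psi\big(w+rX(w)\cos\vartheta+rY(w)\sin\vartheta\big)\cos\vartheta\,d\vartheta=0.$$

The null set on which $\psi$ is undefined is harmless by Fubini's theorem, because the argument of $\psi$ is a local diffeomorphism in $w$. Multiply by a test function, integrate in $w$, change variables, and differentiate at $r=0$. The result is $\partial_X\psi=0$ in the sense of distributions.

Such fields $X$ locally span the hyperplanes $(Qw)^\perp$. Hence $d\psi\wedge\eta=0$, where $\eta:=\langle Qw,dw\rangle$. Exterior differentiation gives $d\psi\wedge d\eta=0$. The constant two-form $d\eta$ has rank at least four, so multiplication by it is injective on one-forms. Thus $d\psi=0$, and $\psi$ is almost everywhere constant on $W$. Local boundedness and closedness of the graph of $S$ complete the proof. □

Write $\bar\varphi_Tx:=\frac1T\int_0^T\varphi_\sigma x\,d\sigma$. For monotone operators, convergence of these means is the theorem of Baillon and Brezis [4].

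**Lemma 3.3** *Let $S$ be pseudomonotone on $D$ with no eccentric vortex in $D$, and let $\Omega(C)\ne\emptyset$. Then, for each $x\in C$, the mean $\bar\varphi_Tx$ converges to a point of $\Omega(C)$ as $T\to\infty$. Moreover, $\operatorname{dist}(\bar\varphi_Tx,\Omega(C))\to0$ uniformly on bounded subsets of $C$.*

*Proof* All trajectories are bounded by (8). Let $\Gamma$ be the $\omega$-limit set of $x$. If it is a point, the first claim is clear. Otherwise apply Theorem 3.1, with $c=0$, and note that $\dim E$ is even.

If $\dim E=2$, then $\Gamma$ is a vortex, hence centred. If $\dim E\ge4$, Lemma 3.2 gives $\rho_0Qy\in P_ESy$ for all $y\in\Gamma$. If also $\rho Qy\in P_ESy$, then (4) at the points $y$ and $e^{\sigma Q}y$ yields $(\rho_0-\rho)\sigma\|Qy\|^2\ge-O(\sigma^2)$ for both signs of $\sigma$. So $\rho=\rho_0$, and the motion on $\Gamma$ is $\dot y=-\rho_0Qy$.

In both cases $\bar\varphi_T\to0$ uniformly on $\Gamma$. Given $\epsilon>0$, there is thus a $T$ with $\|\bar\varphi_T\|<\epsilon$ on a neighbourhood of $\Gamma$. The trajectory of $x$ eventually stays in that neighbourhood. Cutting it into pieces of duration $T$ proves the first claim.

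For the second, let $Z$ be the intersection of $C$ with a closed ball about a solution. Trajectories starting in $Z$ stay there. By compactness, there are $T_1,\dots,T_N>0$ such that each $x\in Z$ satisfies $\operatorname{dist}(\bar\varphi_{T_i}x,\Omega(C))<\epsilon$ for some $i$. Cut $[0,T]$ successively into such intervals and a remainder of length at most $\max_iT_i$. Convexity of the distance to $\Omega(C)$ gives $\operatorname{dist}(\bar\varphi_Tx,\Omega(C))\le\epsilon+O(1/T)$ uniformly on $Z$. □

**Corollary 3.1** *Let $S$ be pseudomonotone on $D$, and consider the flows on all sets $C$ with $\Omega(C)\ne\emptyset$.*

*(i) All their trajectories converge if and only if $S$ has no vortex in $D$.*

*(ii) All their time averages converge to solutions if and only if $S$ has no eccentric vortex in $D$.*

*Proof* A vortex is a periodic orbit of the flow on its disc. By Theorem 3.1, its centre is a solution on the disc. It is the only one, since every solution is equidistant from the points of the circle. This proves both necessity statements. Sufficiency in (ii) is Lemma 3.3. If a limit set is not a point, Theorem 3.1(iii) shows that small circles about $c$ in $c+\operatorname{span}\{X,QX\}$, where $X\in E\setminus\{0\}$, are vortices. This gives sufficiency in (i). □

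### 3.2 Convergence of trajectories

Following [1], let $\lambda$ be positive and continuous, and let $\alpha$ be positive, strictly decreasing and continuously differentiable. We call the pair *admissible* if

(A1) $\alpha(t)\to0$ and $\lambda(t)/\alpha(t)\to0$;

(A2) $\int_0^\infty\lambda(t)\alpha(t)\,dt=\infty$;

(A3) $\dot\alpha(t)/(\lambda(t)\alpha^2(t))\to0$.

Its *shifts* $(\lambda(t_0+\cdot),\alpha(t_0+\cdot))$, $t_0\ge0$, are again admissible. The right-hand side of (2) is continuous in $t$ and uniformly Lipschitz in $u$, so (2) has a unique global solution for every initial point.

Below, $M$ denotes constants independent of $\lambda$ and $\alpha$. Part (iii) of the next lemma is a form of the basic estimate in [1].

**Lemma 3.4** *Fix $\kappa\in(0,1)$. For $u\in H$ and $\lambda,\alpha\in(0,1]$, put $z:=J_{\lambda A_C}(u-\lambda(Bu+\alpha Fu))$ and $v:=z-u$.*

*(i) For $u$ in a bounded set, $\|z-P_Cu\|\le M\lambda$.*

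*(ii) For $u\in H$, $x\in C$ and $\xi\in(S+N_C)x$ in bounded sets,*

$$\langle v+\lambda\xi,u-x\rangle\le-(1-\kappa)\|v\|^2+\lambda L\|u-x\|^2+M\lambda(\lambda+\alpha).$$

*(iii) If $S$ is pseudomonotone on $D$, $y\in\Omega(C)$ and $\lambda L\le\kappa/2$, then for all $u$,*

$$\langle v,u-y\rangle\le-(1-\kappa)\|v\|^2-\lambda\alpha\langle Fu,u-y\rangle+M\lambda^2(1+\|u-y\|^2).$$

*Proof* For $p\in A(P_Cu)$ we have $P_Cu=J_{\lambda A_C}(u+\lambda p)$. Nonexpansiveness of the resolvent and local boundedness of $A$ give (i). Next, by the definition of $z$,

$$-v/\lambda-Bu-\alpha Fu\in A_Cz. \tag{13}$$

Since $\xi-Bx\in A_Cx$, monotonicity of $A_C$ gives

$$\langle v+\lambda\xi,u-x\rangle\le-\|v\|^2+\lambda\|\xi\|\|v\|+\lambda\big(L\|u-x\|+\alpha\|Fu\|\big)\big(\|u-x\|+\|v\|\big).$$

Adding $Bz$ to (13) and using (8) gives

$$\langle v,u-y\rangle\le-(1-\lambda L)\|v\|^2-\lambda\alpha\langle Fu,u-y\rangle+\lambda\|v\|\big(L\|u-y\|+\|Fu\|\big).$$

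Young's inequality now yields (ii) and (iii). □

**Theorem 3.2** *Let $A$ be maximally monotone on $\mathbb R^n$, let $B$ be Lipschitz continuous, and let $D\subset\operatorname{int}\operatorname{Dom}A$ be convex. The following statements are equivalent.*

*(i) $S=A+B$ is pseudomonotone on $D$ and has no eccentric vortex in $D$.*

*(ii) For every closed convex $C\subset D$ with $\Omega(C)\ne\emptyset$ and every strongly monotone Lipschitz continuous $F$, problem (1) has a unique solution $u^\dagger$, and every trajectory of (2) with admissible parameters converges to $u^\dagger$.*

*(iii) There is an admissible pair with the following property. Whenever $C\subset D$ is a closed segment or a closed two-dimensional disc, $Fu=u-a$ for some $a\in H$, and (1) has a solution, every trajectory of (2) with any shift of this pair converges to that solution.*

*Proof* We compare (2) with the flow on time windows of fixed length, as in the theory of asymptotic pseudotrajectories [6]. Regard $u,\lambda,\alpha$ as functions of $\tau=\int_0^t\lambda(s)\,ds\in[0,\infty)$. Then $du/d\tau=v/\lambda$, and (A1)–(A3) give

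$$\alpha\to0,\qquad\lambda=o(\alpha),\qquad\frac{d\ln\alpha}{d\tau}\to0,\qquad\int_0^\infty\alpha\,d\tau=\infty. \tag{14}$$

Suppose that $u$ stays in a given bounded set on $[\tau,\tau+T]$, and that $\lambda+\alpha\le\beta\le1$ there. Apply Lemma 3.4(ii) with $x(\sigma)=\varphi_\sigma P_Cu(\tau)$ and $\xi=-\dot x(\sigma)$, which are bounded by Lemma 2.1. Gronwall's inequality gives

$$\max_{0\le\sigma\le T}\|u(\tau+\sigma)-\varphi_\sigma P_Cu(\tau)\|^2\le M_T\big(\operatorname{dist}(u(\tau),C)^2+\beta\big). \tag{15}$$

(i) ⇒ (ii). By Lemma 3.1, $\Omega(C)$ is closed and convex, so (1) has a unique solution. Put $V:=\frac12\|u-u^\dagger\|^2$. For large $\tau$, Lemma 3.4(iii) gives

$$\frac{dV}{d\tau}\le-\alpha\langle Fu,u-u^\dagger\rangle+M\lambda(1+V). \tag{16}$$

By strong monotonicity of $F$ and $\lambda=o(\alpha)$, the right-hand side is eventually at most $-\alpha(\gamma V-M)$. Hence $u$ is bounded. By Lemma 3.4(i), $q:=\operatorname{dist}(u,C)$ satisfies $\frac12\frac d{dt}q^2\le-q^2+M\lambda q$, so $q\to0$. The left-hand side of (15) therefore tends to zero as $\tau\to\infty$.

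Let $\epsilon>0$. By Lemma 3.3 and (1), we can fix $T$ such that

$$\langle Fu^\dagger,\bar\varphi_TP_Cu(\tau)-u^\dagger\rangle\ge-\epsilon\qquad\forall\tau\ge0.$$

Put $V_j:=V(jT)$, $a_j:=T\alpha(jT)$ and $x_j(\sigma):=\varphi_\sigma P_Cu(jT)$. Since $\|x_j(\sigma)-u^\dagger\|$ is nonincreasing,

$$\frac1T\int_0^T\langle Fx_j,x_j-u^\dagger\rangle\,d\sigma\ge\gamma\|x_j(T)-u^\dagger\|^2-\epsilon=2\gamma V_{j+1}-\epsilon+o(1).$$

Integrate (16) over $[jT,(j+1)T]$ and use (14) and (15). For large $j$ we obtain

$$V_{j+1}-V_j\le-a_j(2\gamma V_{j+1}-2\epsilon),$$

that is,

$$V_{j+1}-\frac\epsilon\gamma\le\frac{V_j-\epsilon/\gamma}{1+2\gamma a_j}.$$

As $\sum_ja_j=\infty$, it follows that $\limsup_jV_j\le\epsilon/\gamma$. By (15), $V\le V_j+o(1)$ throughout the $j$th window. Since $\epsilon$ is arbitrary, $u\to u^\dagger$.

(ii) ⇒ (iii). This is immediate, since admissible pairs exist, for example $\lambda(t)=(1+t)^{-1/2}$ and $\alpha(t)=(1+t)^{-1/4}$.

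(iii) ⇒ (i). Suppose first that $\langle\xi,y-x\rangle\ge0>\langle\zeta,y-x\rangle$ for some $x,y\in D$, $\xi\in Sx$ and $\zeta\in Sy$. Take $C=[x,y]$ and $Fu=u-x$. Then $x\in\Omega(C)$, and $x$ solves (1). For all small $\alpha$ we have $-\zeta-\alpha Fy\in N_Cy$. After a sufficiently large shift, $u\equiv y$ is therefore a trajectory, contrary to (iii). Thus $S$ is pseudomonotone on $D$.

Now suppose that $\Gamma$ is an eccentric vortex, with centre $0$, plane $E$, radius $R$, period $T$ and time average $\bar x\ne0$. Let $C$ be its disc. As shown in the proof of Corollary 3.1, $\Omega(C)=\{0\}$. By Theorem 3.1(iii),

$$\langle\zeta,w\rangle=0\qquad\text{for } w\in E,\ \|w\|<R,\ \zeta\in(S+N_C)w. \tag{17}$$

Choose $a\in E$ with $\langle a,\bar x\rangle\ge R^2+2$, and let $Fu=u-a$. The continuous function

$$\Phi(x):=\frac1T\int_0^T\langle F\varphi_\sigma x,\varphi_\sigma x\rangle\,d\sigma$$

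equals $R^2-\langle a,\bar x\rangle\le-2$ on $\Gamma$. Hence there are $0<r_0<r_1<R$ such that $\Phi\le-1$ on the annulus $Z:=\{x\in E:r_0\le\|x\|\le r_1\}$.

Start (2) at a point of $E$ of norm $r_1$, with parameters shifted by a large $t_0$. The trajectory stays in $E$. If it converges to $0$, there is an interval $[\tau_1,\tau_2]$ on which $u\in Z$, with $\|u(\tau_1)\|=r_1$ and $\|u(\tau_2)\|=r_0$. On this interval, Lemma 3.4(i) gives $v=O(\lambda)$, so $\|z\|<R$. By (13) and (17),

$$\frac d{d\tau}\frac12\|u\|^2=-\alpha\langle Fu,u\rangle+O(\lambda). \tag{18}$$

By (14) and (15), the change of $\frac12\|u\|^2$ over a window $[\tau,\tau+T]\subset[\tau_1,\tau_2]$ is

$$-T\alpha(\tau)\big(\Phi(u(\tau))+o(1)\big),$$

where $o(1)$ is uniform as $t_0\to\infty$. This change is positive for large $t_0$. Over an interval shorter than $T$, the change tends to zero uniformly as $t_0\to\infty$. Cutting $[\tau_1,\tau_2]$ into full windows and one remainder now contradicts $r_0<r_1$. □

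**Corollary 3.2** *Statement (ii) of Theorem 3.2 holds if $S$ is pseudomonotone on $D$ and one of the following is true:*

*(a) $S$ is monotone on $D$;*

*(b) $A=0$ and $B$ is affine;*

*(c) $A=\partial g$ for a proper closed convex function $g$, and $B=\nabla f$.*

*Proof* In case (a), the distance $\|x(\tau+\sigma)-x(\tau)\|$ along a vortex is nonincreasing and periodic in $\tau$, hence constant. So the speed is constant and the vortex is centred. In case (b), an affine planar field tangent to a circle is a uniform rotation about its centre. In case (c), $\frac d{d\tau}(f+g)(x)=-\|\dot x\|^2$ along solutions of (6) in $D$, so there are no vortices. □

Monotonicity does become necessary if the method must work for every right-hand side. This gives a precise form of the necessity asserted in [1, Remark 3.2].

**Corollary 3.3** *Statement (ii) of Theorem 3.2 holds with $B-b$ in place of $B$ for every $b\in H$ if and only if $S$ is monotone on $D$.*

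*Proof* Sufficiency follows from Corollary 3.2(a). Conversely, given $x,y\in D$, $\xi\in Sx$ and $\zeta\in Sy$, apply (5) to $S-\xi$. It gives $\langle\zeta-\xi,y-x\rangle\ge0$. □

### 3.3 The discretized system

As in [1], we call the parameters of (3) *admissible* if $\lambda_k,\alpha_k>0$, $h_k\in[\underline h,\overline h]\subset(0,2)$, and

$$\alpha_k\to0,\qquad\frac{\lambda_k}{\alpha_k}\to0,\qquad\frac{|\alpha_{k+1}-\alpha_k|}{\lambda_k\alpha_k^2}\to0,\qquad\sum_k\lambda_k\alpha_k=\infty.$$

A shift discards finitely many initial terms.

**Theorem 3.3** *Theorem 3.2 remains true when the trajectories of (2) are replaced by the sequences generated by (3), and admissible pairs by admissible parameter sequences.*

*Proof* We establish the discrete forms of (14), (15), (16) and (18). Put $\tau_k:=\sum_{j<k}h_j\lambda_j$, $v^k:=z^k-u^k$ and $\kappa:=(2-\overline h)/4$. Then

$$-(1-\kappa)+h_k/2\le-\kappa. \tag{19}$$

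The mesh $h_k\lambda_k$ tends to zero, $\sum_k h_k\lambda_k\alpha_k=\infty$, and $\ln(\alpha_{k+1}/\alpha_k)=o(h_k\lambda_k)$. These facts replace the last two conditions of (14).

By Lemma 3.4(iii) and (19), $V^k:=\frac12\|u^k-u^\dagger\|^2$ eventually satisfies

$$V^{k+1}-V^k\le h_k\lambda_k\big(-\alpha_k\langle Fu^k,u^k-u^\dagger\rangle+M\lambda_k(1+V^k)\big).$$

This replaces (16) and gives boundedness as before. By Lemma 3.4(i),

$$\operatorname{dist}(u^{k+1},C)\le|1-h_k|\operatorname{dist}(u^k,C)+M\lambda_k, \tag{20}$$

so $\operatorname{dist}(u^k,C)\to0$.

On a window, let $x(\tau)$ be the trajectory of the flow starting at the projection of the first iterate onto $C$. Put $e^k:=u^k-x(\tau_k)$, and let $\xi^k$ be the mean of $-\dot x$ over $[\tau_k,\tau_{k+1}]$. Then $e^{k+1}=e^k+h_k(v^k+\lambda_k\xi^k)$. Average Lemma 3.4(ii) over this interval, on which $x(\tau)-x(\tau_k)=O(\lambda_k)$, to get

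$$\langle v^k+\lambda_k\xi^k,e^k\rangle\le-(1-\kappa)\|v^k\|^2+\lambda_kL\|e^k\|^2+M\lambda_k(\lambda_k+\alpha_k+\|v^k\|).$$

Expanding $\|e^{k+1}\|^2$ and using (19) and Young's inequality, we obtain

$$\|e^{k+1}\|^2\le(1+2Lh_k\lambda_k)\|e^k\|^2+Mh_k\lambda_k(\lambda_k+\alpha_k).$$

This proves (15) at the grid points.

End each window at the first grid point at distance at least $T$ from its start. The window lengths are then $T+o(1)$, and the integrals in the proof of Theorem 3.2 become Riemann sums of uniformly Lipschitz functions with vanishing mesh. The proof of (i) ⇒ (ii) therefore applies. The implication (ii) ⇒ (iii) is again immediate.

For (iii) ⇒ (i), the point $y$ of the segment is also stationary for (3). On the disc, start with $u^0\in E$ of norm $r_1$. Induction in (20) shows that all steps have size $O(\sup_k\lambda_k)$, which is small after a large shift. A sequence converging to $0$ must thus cross the annulus $Z$ by consecutive iterates, up to errors of this size at its two boundary circles. For $u^k\in Z$ we have $v^k=O(\lambda_k)$, and (13) and (17) give

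$$\tfrac12\|u^{k+1}\|^2-\tfrac12\|u^k\|^2=h_k\lambda_k\big(-\alpha_k\langle Fu^k,u^k\rangle+O(\lambda_k)\big).$$

This replaces (18) and leads to the same contradiction. □

## 4 Examples

In each example $A=0$, the set $D$ is a closed ball about the origin, and $B$ is extended from $D$ to $H$ as $B\circ P_D$. On $D$, the operator $B$ is a positive function times a skew-symmetric linear map, so it is pseudomonotone.

**Example 4.1** Let $n=2$, $C=D=\{\|x\|\le1/2\}$ and

$$Bx=\frac{(-x_2,x_1)}{1+x_1},\qquad Fx=x-(3,0).$$

The origin is the only solution. By compactness, the zeros of $B+N_C+\alpha F$ converge to it as $\alpha\to0$. However, the circle of radius $r$ is a vortex with time average $(r^2/2,0)$. The time average of $\langle Fx,x\rangle$ along it is $-r^2/2<0$, so the regularization pushes the motion outward. By the arguments above, every admissible choice of parameters has a shift for which (2), or (3), fails to converge to the solution from some starting point. A translation gives an example with $F=I$.

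**Example 4.2** Let $n=2$, $D=\{\|x\|\le1\}$ and $Bx=(1+x_1^2)(-x_2,x_1)$. For $x=(1,0)$ and $y=(0,1)$ we have $\langle Bx-By,x-y\rangle=-1$, so the results of [1, 9] do not apply. The vortices are the circles about the origin, and they are centred by symmetry. Thus the nonzero trajectories of the flow on $D$ rotate forever, while (2) and (3) with admissible parameters converge to the solution of (1) on every nonempty closed convex $C\subset D$.

**Example 4.3** Let $n\ge4$ be even and $Bx=\rho(x)Qx$, where $Q$ is invertible and skew-symmetric and $\rho$ is positive and Lipschitz continuous on $D$. By Lemma 3.2 and Corollary 3.2(a), the equivalent statements of Theorem 3.2 hold if and only if $\rho$ is constant. The freedom to vary the speed in Example 4.2 is therefore lost in these dimensions.

## 5 Conclusion

In $\mathbb R^n$, the regularized forward-backward dynamics and their relaxed discretization find the selected solution, for all regularizers and all solvable problems on closed convex subsets of $D\subset\operatorname{int}\operatorname{Dom}A$, exactly when $A+B$ is pseudomonotone on $D$ and has no eccentric vortex there. Among pseudomonotone operators, regularization succeeds in this sense exactly when time averaging does. For one prescribed feasible set $C$, the criterion with $D=C$ is sufficient, but we do not claim that it is necessary. The proofs use finite dimensionality, and whether the criterion is sufficient in infinite-dimensional Hilbert spaces remains open.
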